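\documentclass[twoside]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{remark}[theorem]{{\itshape Remark}}
\newtheorem{example}[theorem]{{\itshape Example}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{BV(\omega)\cap L^2(\omega)}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wto}{\rightharpoonup}

\title{No-Gap Second Order Conditions for Semilinear Elliptic Control by BV-Functions with Smooth Data and without Tikhonov Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semilinear elliptic control problems in two and three dimensions with the Euclidean total variation as control cost are studied. We suppose that there is no Tikhonov term, that the data are smooth, and that the control domain is smooth, simply connected and compactly contained in the state domain. We obtain second order conditions which are necessary and sufficient for quadratic growth of the cost with respect to the state, and a formula for the best growth constant. Nothing is assumed about the structure of the stationary control. The conditions account for the motion of level surfaces and the splitting of degenerate jumps, and they contain a Legendre--Clebsch inequality averaged over accumulating level surfaces. Without the restrictions above, we also answer a question of Casas and Kunisch: their curvature term may be added to their sufficient condition, but the resulting condition is no weaker.
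\end{abstract}

\begin{AMS}
35J61, 49J52, 49K20, 49K40, 49Q20
\end{AMS}

\begin{keywords}
optimal control, total variation, no-gap second order conditions, quadratic growth, prescribed mean curvature
\end{keywords}

\section{Introduction}
\label{S1}
We are concerned with second order conditions for the problem
\[
\mbox{(P)}\qquad \min_{u\in\U}J(u)=F(u)+\alpha G(u),\qquad G(u)=\int_\omega|\nabla u|,
\]
\[
F(u)=\frac12\int_\Omega|y_u-y_d|^2\,dx+\frac\beta2\Big(\int_\omega u\,dx\Big)^2+\frac\gamma2\int_\omega u^2\,dx,
\]
in which the state $y_u$ solves
\begin{equation}
-\Delta y+f(x,y)=u\chi_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.
\label{E1.1}
\end{equation}
Here $\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\omega\subset\Omega$ is open, $\alpha>0$, $\beta,\gamma\ge0$ and $y_d\in L^2(\Omega)$. The total variation $G$ is defined with the Euclidean norm. In general (P) is not convex. One would like to decide whether a stationary control $\bar u$, with state $\bar y$, satisfies for some $\delta,\varepsilon>0$
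\begin{equation}
J(u)\ge J(\bar u)+\frac\delta2\|y_u-\bar y\|^2_{L^2(\Omega)}\quad\text{whenever }\|u-\bar u\|_{L^2(\omega)}\le\varepsilon.
\label{E1.2}
\end{equation}
This inequality gives strict local optimality and Lipschitz stability of the state with respect to $y_d$.

Casas and Kunisch \cite{CK} proved that a local solution satisfies $F''(\bar u)v^2+\alpha R(v)\ge0$ on a cone $C_{\bar u}\subset BV(\omega)$, where $R\ge0$ reflects the curvature of the Euclidean norm. They derived \eqref{E1.2} from the coercivity of $F''(\bar u)$ alone on a larger cone, following \cite{Casas12}. In order to narrow the gap, they asked whether $R$ can be included in the sufficient condition. We show that it can, but that nothing is gained, because $R$ vanishes on a dense enough part of the larger cone. An example with $\gamma=0$ shows that neither of the two conditions is sharp.

Our main result, Theorem \ref{T5.2}, closes the gap when $\gamma=0$, $\omega$ is smooth and simply connected with $\bar\omega\subset\Omega$, and $f$ and $y_d$ are sufficiently smooth near $\bar\omega$. The control may have infinitely many jumps, a Cantor part and an absolutely continuous part, and neither strict complementarity nor nondegeneracy is required. We compute the second order variation $Q$ of $G$ on a cone $\cC$ of distributions. Then \eqref{E1.2} holds if and only if
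\[
F''(\bar u)v^2+\alpha Q(v)>0\quad\forall v\in\cC\setminus\{0\},\qquad
\int_\Sigma\Big(1-\bar\varphi\,\frac{\partial^2f}{\partial y^2}(x,\bar y)\Big)w^5\,dS>0,
\]
the second inequality being required on every connected level surface $\Sigma$ of $\bar u$ at which other level surfaces accumulate. Here $\bar\varphi$ is the adjoint state and $w$ is the positive Jacobi field of $\Sigma$. The same inequalities with $\ge$ are necessary for local optimality in $L^2(\omega)$. The cone $\cC$ contains single layers, which move level surfaces, and double layers, which split a degenerate jump in two. The price of a splitting is a \emph{fourth} derivative of the perimeter functional.

Let us relate this to earlier work. Second order conditions for BV-controls of one variable were given in \cite{CKK}. No-gap conditions based on curvature functionals and second subderivatives were developed in \cite{CW,WW}, with applications to bang-bang controls. For problems in spaces of measures, \cite{WWa} characterizes quadratic growth in the bounded Lipschitz norm, which leads to finitely many nondegenerate atoms. For the total variation in several variables, the closest results that we know are \cite{DDP,CIW}. They concern convex problems in the plane and assume a piecewise constant solution with finitely many nondegenerate interfaces. As in these papers and in \cite{CDPP}, we use that level sets solve a prescribed curvature problem. We also borrow two devices from geometric analysis: foliations near a stable but possibly degenerate surface \cite{BBN,Ambrozio}, and the replacement of a competitor by a penalized minimizer \cite{CL,AFM}. They reduce the problem to one variable. There the contribution of a nondegenerate point is the curvature term known from semi-infinite programming \cite{BS}.

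The paper is arranged as follows. In Section \ref{S2} we expand $F$ and state the assumptions. Section \ref{S3} describes the level sets. The cone $\cC$ and the functional $Q$ are identified in Section \ref{S4}, and the optimality conditions are proved in Section \ref{S5}. In Section \ref{S6} we return to the conditions of \cite{CK}.

\section{Analysis of the cost functional}
\label{S2}\setcounter{equation}{0}

The hypotheses on $f$ are those of \cite{CK}. It is a Borel function of class $C^2$ in $y$, with $\partial_yf\ge0$ and $f(\cdot,0)\in L^{\hat p}(\Omega)$ for some $\hat p>n/2$. On every set $\Omega\times[-M,M]$ the derivatives $\partial_yf$ and $\partial_y^2f$ are bounded, and $\partial_y^2f$ is continuous in $y$, uniformly with respect to $(x,y)$. Then $u\mapsto y_u$ is of class $C^2$ from $L^2(\omega)$ to $H_0^1(\Omega)\cap C(\bar\Omega)$; see \cite[Section 2]{CK}.

Fix $\bar u\in\U$. The operator $L=-\Delta+\partial_yf(x,\bar y)$ is an isomorphism from $Y=\{\psi\in H_0^1(\Omega):\Delta\psi\in L^2(\Omega)\}$ onto $L^2(\Omega)$. We put $\bar\varphi=L^{-1}(\bar y-y_d)\in C(\bar\Omega)$, $z_v=L^{-1}(v\chi_\omega)$, and
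\[
p=-\frac1\alpha\Big(\bar\varphi+\gamma\bar u+\beta\int_\omega\bar u\,dx\Big),\qquad b=1-\bar\varphi\,\partial_y^2f(x,\bar y).
\]
Then $F'(\bar u)v=-\alpha\int_\omega pv\,dx$ and
\begin{equation}
F''(\bar u)v^2=\int_\Omega bz_v^2\,dx+\beta\Big(\int_\omega v\,dx\Big)^2+\gamma\int_\omega v^2\,dx.
\label{E2.1}
\end{equation}
Throughout, $\bar u$ is \emph{stationary}, which means that
\[
D(u):=G(u)-\int_\omega pu\,dx\ge0\quad\forall u\in\U,\qquad D(\bar u)=0.
\]
Every local solution is stationary \cite[Theorem 4.2]{CK}. For sets we write $P(E)=G(\chi_E)$ and $D(E)=D(\chi_E)$. Since $\int_\omega p\,dx=0$, the coarea formula gives
\begin{equation}
D(u)=\int_\R D(\{u>s\})\,ds.
\label{E2.2}
\end{equation}
For $M>0$, $N\in\mathbb N$, $\rho=2M/N$ and $\vartheta\in(0,1)$ consider the step function
\begin{equation}
u^\vartheta=-M+\rho\sum_{i=0}^{N-1}\chi_{E_i},\qquad E_i=\{u>-M+\rho(i+\vartheta)\}.
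\label{E2.3}
\end{equation}
It differs by at most $\rho$ from the truncation of $u$ at $\pm M$. By \eqref{E2.2}, we have $\rho\sum_iD(E_i)\le D(u)$ for all $\vartheta$ in a set of positive measure.

\begin{lemma}\label{L2.1}
As $\|y_u-\bar y\|_{C(\bar\Omega)}\to0$, we have $\|y_u-\bar y\|_{L^2}=(1+o(1))\|z_{u-\bar u}\|_{L^2}$ and
\[
J(u)-J(\bar u)=\alpha D(u)+\tfrac12F''(\bar u)(u-\bar u)^2+o(\|z_{u-\bar u}\|_{L^2}^2).
\]
\end{lemma}

\begin{proof}
The difference $d=y_u-\bar y$ satisfies $Ld=(u-\bar u)\chi_\omega-r$, where $r=(\frac12\partial_y^2f(x,\bar y)+o(1))d^2$ uniformly in $x$. Hence $\|d-z_{u-\bar u}\|_{L^2}\le C\|d\|_{L^\infty}\|d\|_{L^2}$. The increment of the tracking term equals
\[
\int_\Omega\Big(d\,L\bar\varphi+\frac{d^2}2\Big)dx=\int_\omega\bar\varphi(u-\bar u)\,dx+\frac12\int_\Omega bd^2\,dx+o(\|d\|_{L^2}^2),
\]
and the other terms of $F$ are quadratic.
\end{proof}

Until the end of Section \ref{S5} we make the following assumptions.
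\begin{enumerate}
\item[(A1)] $\gamma=0$, and $\omega$ is a simply connected domain of class $C^\infty$ with $\bar\omega\subset\Omega$.
\item[(A2)] $\bar\varphi\in C^{3,\sigma}(\bar\omega)$ for some $\sigma\in(0,1)$, and $b$ is continuous on $\bar\omega$.
\end{enumerate}

\begin{remark}\rm
Under (A1), every stationary control satisfies (A2) if $y_d$ is $C^{1,\sigma}$ near $\bar\omega$ and $f$ is $C^3$ near $\bar\omega\times\R$. Indeed, $p$ is bounded. By the relative isoperimetric inequality, $D(E)>0$ if $|E|$ or $|\omega\setminus E|$ is small and positive. So \eqref{E2.2} shows that $\bar u$ is bounded. Interior regularity then gives $\bar y\in C^{1,\sigma}$ and $\bar\varphi\in C^{3,\sigma}$ near $\bar\omega$.
\end{remark}

Directions will be taken in $V=H^2(\omega)^*$. For $v\in V$ we define $z_v\in L^2(\Omega)$ by
\begin{equation}
\int_\Omega z_vL\psi\,dx=\langle v,\psi|_\omega\rangle\quad\forall\psi\in Y.
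\label{E2.4}
\end{equation}
The restriction maps $Y$ continuously onto $H^2(\omega)$. Therefore $\|v\|_V:=\|z_v\|_{L^2(\Omega)}$ is an equivalent Hilbert norm on $V$, and \eqref{E2.1} extends continuously to $V$. Since $H^2(\omega)\subset C^{0,1/2}(\bar\omega)$, the finite measures on $\bar\omega$ are compactly embedded in $V$.

\section{Analysis of the level sets}
\label{S3}\setcounter{equation}{0}

The \emph{interface} of $E\subset\omega$ is the closure $\Sigma_E$ of $\omega\cap\partial E$. We call $E$ \emph{regular} if, after a change on a null set, $\Sigma_E$ is a compact embedded $C^1$ hypersurface, possibly empty, with boundary $\Sigma_E\cap\partial\omega$, which meets $\partial\omega$ orthogonally. We use the following known result. See \cite[Part III]{Maggi} for the interior and \cite{GJ,DM,JP} for the boundary. No singularities occur since $n\le3$.

\begin{theorem}\label{T3.1}
Let $E$ be a $\Lambda$-minimizer, that is, $P(E)\le P(E')+\Lambda|E\triangle E'|$ for all $E'\subset\omega$. Then $E$ is regular and $\Sigma_E$ is of class $C^{1,\sigma_0}$ for some $\sigma_0>0$. If $\Lambda$-minimizers $E_k$ converge to $E$ in $L^1$, then $E$ is a $\Lambda$-minimizer. Moreover, for large $k$, $\Sigma_{E_k}$ is the image of $\Sigma_E$ under diffeomorphisms which are bounded in $C^{1,\sigma_0}$ and tend to the identity in $C^1$.
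\end{theorem}

Since $\omega$ is simply connected, each component of the interface of a regular set $E$ divides $\omega$ into two parts. Let $A_j$ be the part whose outer normal agrees with that of $E$ on the $j$-th component. Comparing gradients and using $\int_\omega p\,dx=0$, we get
\begin{equation}
\chi_E=\text{const}+\sum_j\chi_{A_j},\qquad D(E)=\sum_jD(A_j).
\label{E3.1}
\end{equation}
Let $\cZ=\{E:D(E)=0\}$. Its members minimize $D$, so they are $\|p\|_{L^\infty}$-minimizers and their mean curvature is $H=p$. By Schauder theory their interfaces are of class $C^{3,\sigma}$. Let $\cZ_0$ consist of the members with nonempty connected interface. If $E\in\cZ$, then all $A_j$ in \eqref{E3.1} belong to $\cZ_0$.

\begin{lemma}\label{L3.2}
The families $\cZ$ and $\cZ_0$ are compact in $L^1$. Distinct members of $\cZ_0$ have disjoint interfaces.
\end{lemma}

\begin{proof}
The perimeter is bounded on $\cZ$, and $D\ge0$ is lower semicontinuous. Thus $\cZ$ is compact. By Theorem \ref{T3.1} the number of components of the interface is locally constant on $\cZ$, so $\cZ_0$ is compact too.

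Let $A,B\in\cZ_0$ and $x\in\Sigma_A\cap\Sigma_B$. By \eqref{E2.2},
\begin{equation}
D(A\cap B)+D(A\cup B)=D(\chi_A+\chi_B)\le D(A)+D(B)=0.
\label{E3.2}
\end{equation}
Hence $A\cap B$ and $A\cup B$ belong to $\cZ$, and their densities at $x$ relative to $\omega$ lie in $\{0,\frac12,1\}$. So the normals of $A$ and $B$ at $x$ are equal or opposite. If they were opposite, the densities would be $0$ and $1$. Then $\chi_A+\chi_B=1$ near $x$ and the inequality in \eqref{E3.2} would be strict, which is impossible.

Thus the normals are equal, and $\Sigma_{A\cap B}$ touches both $\Sigma_A$ and $\Sigma_B$ from one side at $x$. The three surfaces solve the same equation with the same boundary condition. By the strong maximum principle and Hopf's lemma they coincide near $x$. Connectedness gives $A=B$.
\end{proof}

\begin{proposition}\label{P3.3}
There are a finite union $I\subset\R$ of disjoint compact intervals and regular sets $A_\tau$, $\tau\in I$, with connected and pairwise disjoint interfaces $\Sigma_\tau$, called leaves, such that the following holds.
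\begin{enumerate}
\item On $T=\bigcup_\tau\Sigma_\tau$, the function $\hat\tau$ which equals $\tau$ on $\Sigma_\tau$ is of class $C^3$ and has nonvanishing gradient. With $w=1/|\nabla\hat\tau|$, the outer normal of $A_\tau$ is $\nu=w\nabla\hat\tau$, and $\int_{\Sigma_\tau}w\,dS=1$.
\item The function $e(\tau)=D(A_\tau)\ge0$ is of class $C^4$, and $\dv\nu=p+e'(\hat\tau)$ in $T$.
\item The set $Z=\{e=0\}$ lies in the interior of $I$, and $\cZ_0=\{A_\tau:\tau\in Z\}$.
\item There are $\bar c\in\R$ and a finite measure $\bar m\ge0$ on $Z$ with $\bar u=\bar c+\int\chi_{A_\tau}\,d\bar m(\tau)$.
\end{enumerate}
The family extends to a neighbourhood of $I$ with properties 1 and 2.
\end{proposition}

\begin{proof}
Fix $A\in\cZ_0$ and put $\Sigma=\Sigma_A$. Take a smooth vector field which is transversal to $\Sigma$ and tangent to $\partial\omega$. Its flow gives smooth coordinates in which the hypersurfaces near $\Sigma$ are graphs of functions $h$ over a fixed smooth manifold. Consider the system for $(h,\lambda)$
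\begin{equation}
H-p=\lambda,\qquad\text{orthogonality at }\partial\omega,\qquad\text{enclosed volume}=\tau.
\label{E3.3}
\end{equation}
For $0<\sigma'<\sigma$ it is of class $C^3$ on $C^{2,\sigma'}\times\R$. In terms of the normal velocity $\xi$, its linearization at $\Sigma$ is
\[
\mathcal L\xi:=-\Delta_\Sigma\xi-(|\mathrm{II}|^2+\partial_\nu p)\xi=\dot\lambda,\qquad\int_\Sigma\xi\,dS=\dot\tau,
\]
with a homogeneous Robin condition on $\partial\Sigma$. Here $\mathrm{II}$ is the second fundamental form.

The quadratic form of the Robin problem is the second variation of $D$. Hence its first eigenvalue $\lambda_1$ is nonnegative. It is simple and has a positive eigenfunction $\xi_1$. If $\lambda_1>0$, then $\xi=\dot\lambda\mathcal L^{-1}1$ with $\mathcal L^{-1}1>0$. If $\lambda_1=0$, testing with $\xi_1$ gives $\dot\lambda=0$ and $\xi\in\R\xi_1$. In both cases the linearized system, which is Fredholm of index zero, is invertible, and its solution for $\dot\tau=1$ is positive.

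Let $\mathcal N$ be the family of all sets with connected interface which solve \eqref{E3.3} for some $(\lambda,\tau)$ and whose linearization has these two properties. We endow it with the $C^2$ convergence of oriented interfaces. By the implicit function theorem and Schauder estimates, $\mathcal N$ is locally a $C^3$ curve $\tau\mapsto(h_\tau,\lambda(\tau))$ with $\partial_\tau h_\tau>0$. Since $h_\tau$ is also locally bounded in $C^{3,\sigma}$, it is jointly of class $C^3$. Consequently every component of $\mathcal N$ is an open arc parametrized by volume, and its interfaces form a $C^3$ foliation. The first variation formula gives $\frac{d}{d\tau}D(A_\tau)=\lambda(\tau)$, which is of class $C^3$.

By Theorem \ref{T3.1} and Schauder estimates, $\cZ_0$ is a compact subset of $\mathcal N$, so it meets finitely many components. By Lemma \ref{L3.2}, the interfaces that it selects in different components fill disjoint compact sets. We cover $\cZ_0$ by the interiors of finitely many disjoint compact arcs, so close to $\cZ_0$ that the leaves of different components remain disjoint. After shifting the parameter intervals apart, we have 1--3.

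Almost every set $\{\bar u>s\}$ belongs to $\cZ$. Decompose it by \eqref{E3.1} into sets $A_{\tau_j(s)}$, and put $\bar m=\int_\R\sum_j\delta_{\tau_j(s)}\,ds$. The integrand is measurable because the decomposition is continuous on $\cZ$. The measure is finite because the areas of the leaves are bounded from below. The coarea formula gives $\nabla\bar u=\int\nabla\chi_{A_\tau}\,d\bar m$, which proves 4.
\end{proof}

We denote by $S_\tau$ the surface measure on $\Sigma_\tau$, so that $|\nabla\bar u|=\int S_\tau\,d\bar m$ and $dx=w\,dS_\tau\,d\tau$ in $T$. We put
\[
K=\operatorname{supp}\bar m,\qquad K'=\text{the set of accumulation points of }K.
\]
An isolated point of $K$ is an isolated jump of $\bar u$. The set $K'$ is empty exactly when $\bar u$ takes finitely many values.

The field $W=w\nu$ is of class $C^2$ and tangent to $\partial\omega$. Its flow maps $\Sigma_\tau$ to $\Sigma_{\tau+r}$ in time $r$. For small $h\in C^1(\Sigma_\tau)$, let $A_\tau[h]$ be the set obtained by moving each $x\in\Sigma_\tau$ with this flow for the time $h(x)$. We define
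\[
B_\tau(h)=\int_{\Sigma_\tau}\big(w^2|\nabla_\Sigma h|^2+e''(\tau)wh^2\big)\,dS.
\]

\begin{lemma}\label{L3.4}
Uniformly for $\tau$ near $Z$, as $\|h\|_{C^1}\to0$,
\begin{align}
&|A_\tau[h]|-|A_\tau|=\int_{\Sigma_\tau}wh\,dS+O(\|h\|_{L^2}^2),\label{E3.4}\\
&\|\chi_{A_\tau[h]}-\chi_{A_\tau}-whS_\tau\|_V=O(\|h\|_{L^2}^{3/2}),\label{E3.5}\\
&D(A_\tau[h])=e(\tau)+e'(\tau)\big(|A_\tau[h]|-|A_\tau|\big)+\tfrac12B_\tau(h)+o(\|h\|_{H^1}^2).\label{E3.6}
\end{align}
There is $c_0>0$ such that $B_\tau(h)\ge c_0\|h\|_{H^1}^2$ if $|A_\tau[h]|=|A_\tau|$ and $\operatorname{dist}(\tau,Z)+\|h\|_{C^1}$ is small.
\end{lemma}

\begin{proof}
In the flow coordinates $(x,r)\in\Sigma_\tau\times\R$, the metric is $w^2dr^2+g_r$ and the volume element is $(w(x)+O(r))\,dS\,dr$. This gives \eqref{E3.4}, and also \eqref{E3.5} since $H^2(\omega)\subset C^{0,1/2}(\bar\omega)$. Let $\Gamma$ be the interface of $A_\tau[h]$. The divergence theorem for $\nu$ yields
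\[
D(A_\tau[h])=e(\tau)+\int_T(\chi_{A_\tau[h]}-\chi_{A_\tau})e'(\hat\tau)\,dx+\int_\Gamma(1-\nu\cdot\nu_\Gamma)\,dS.
\]
In the first integral we expand $e'(\tau+r)=e'(\tau)+e''(\tau)r+o(r)$. The second one is the integral of $(1+w^2|dh|_{g_h}^2)^{1/2}-1$ with respect to the area element of $g_h$. This proves \eqref{E3.6}. The last assertion follows from \eqref{E3.4}, Poincar\'e's inequality and $e''\ge0$ on $Z$.
\end{proof}

Up to an error of the size of $D(u)$, every control is a superposition of such graphs.

\begin{lemma}\label{L3.5}
For every small $\eta>0$ there is $C_\eta$ with the following property. Given $u\in\U$ and $\epsilon>0$, there is a finite sum $\hat u=c+\sum_la_l\chi_{A_{\tau_l}[h_l]}$ with $a_l>0$ and
\[
\operatorname{dist}(\tau_l,Z)+\|h_l\|_{C^1}\le\eta,\qquad|A_{\tau_l}[h_l]|=|A_{\tau_l}|,
\]
\[
\sum_la_lD(A_{\tau_l}[h_l])\le D(u),\qquad\|u-\hat u\|_{L^1(\omega)}\le C_\eta D(u)+\epsilon.
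\]
\end{lemma}

\begin{proof}
By \eqref{E2.3} it suffices to treat $u=\chi_E$, with $\epsilon=0$. Let $E'$ minimize $D(E')+|E'\triangle E|$. Then $D(E')+|E'\triangle E|\le D(E)$, and $E'$ is a $(\|p\|_{L^\infty}+1)$-minimizer.

If $D(E_k)\to0$, a subsequence of $E_k'$ converges to a member of $\cZ$. By Theorem \ref{T3.1}, each part of $E_k'$ in \eqref{E3.1} converges in $C^1$ to some $A_{\tau^*}$ with $\tau^*\in Z$. We write this part as $A_\tau[h]$, where $\tau$ is chosen near $\tau^*$ so that the volumes agree. Then $\tau\to\tau^*$ and $\|h\|_{C^1}\to0$. Hence there is $d_\eta>0$ such that $\hat u=\chi_{E'}$ has all the required properties when $D(E)\le d_\eta$. When $D(E)>d_\eta$ we take $\hat u=0$. Thus $C_\eta=\max\{1,|\omega|/d_\eta\}$ works.
\end{proof}

\section{Second order analysis of the functional $G$}
\label{S4}\setcounter{equation}{0}

\subsection{The cone of critical directions}
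Let $X=H^3(I)$ and $(\Pi\psi)(\tau)=\int_{A_\tau}\psi\,dx$.

\begin{lemma}\label{L4.1}
The operator $\Pi:H^2(\omega)\to X$ is bounded, and
\begin{equation}
(\Pi\psi)'''(\tau)=\int_{\Sigma_\tau}w^3\Delta\psi\,dS+(N\psi)(\tau)
\label{E4.1}
\end{equation}
with a compact operator $N:H^2(\omega)\to L^2(I)$. For every $(c,\Psi)\in\R\times X$ there is $\psi\in H^2(\omega)$, constant on each leaf, with $\int_\omega\psi\,dx=c$ and $\Pi\psi=\Psi$.
\end{lemma}

\begin{proof}
For smooth $\psi$ we have $(\Pi\psi)'=\int_{\Sigma_\tau}w\psi\,dS$. Two applications of the divergence theorem give $(\Pi\psi)'''=\int_{\Sigma_\tau}w\dv(W\dv(\psi W))\,dS$. The second order part of the integrand is
\[
w^3\nabla^2\psi(\nu,\nu)=w^3\Delta\psi-w^3\dv_\Sigma\nabla\psi.
\]
We integrate the last term by parts on $\Sigma_\tau$. This yields \eqref{E4.1} with
\[
\|N\psi\|_{L^2(I)}\le C\big(\|\psi\|_{H^1(\omega)}+\|\nabla\psi\|_{L^2(\partial\omega)}\big),
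\]
so $N$ is compact.

Given $\Psi$, extend $\Psi'$ to an $H^2$ function with compact support in a small neighbourhood of $I$, and put $\psi=\Psi'(\hat\tau)$, extended by zero. Then $\Pi\psi-\Psi$ is constant on each interval of $I$. Choose one $\tau_i$ in each interval. The functions $1$ and $\chi_{A_{\tau_i}}$ are linearly independent on $\omega\setminus T$, because only $\chi_{A_{\tau_i}}$ changes its value across the $i$-th component of $T$. So these constants and $\int_\omega\psi\,dx$ can be adjusted by adding an element of $C_c^\infty(\omega\setminus T)$.
\end{proof}

For $(c,\mu)\in\R\times X^*$ we define $\cT(c,\mu)\in V$ by
\[
\langle\cT(c,\mu),\psi\rangle=c\int_\omega\psi\,dx+\langle\mu,\Pi\psi\rangle.
\]
For a measure $\mu$ this is the function $c+\int\chi_{A_\tau}\,d\mu$. As the adjoint of a surjective operator, $\cT$ satisfies
\begin{equation}
|c|+\|\mu\|_{X^*}\le C\|\cT(c,\mu)\|_V.
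\label{E4.2}
\end{equation}
The admissible changes of $\bar m$ form the cone
\[
\cK=\big\{\mu\in X^*:\langle\mu,e\rangle=0,\ \ \langle\mu,\Psi\rangle\ge0\text{ for all }\Psi\in X\text{ with }\Psi\ge0,\ \Psi|_K=0\big\}.
\]
Every $\mu\in\cK$ is supported in $Z$, since $Ce\pm\Psi\ge0$ for large $C$ if $\Psi$ vanishes near $Z$. Let
\[
K_1=\{\tau\in K:e''(\tau)>0\},\qquad K_2=\{\tau\in K:e''(\tau)=0<e^{(4)}(\tau)\}.
\]
As $e\ge0$, we have $e'''=0$ and $e^{(4)}\ge0$ at any point of $Z$ where $e''=0$. In particular the points $\tau_j$ of $K_1\cup K_2$ are isolated in $Z$. Let $\theta_j$, $0\le\theta_j\le1$, be a cutoff function which equals $1$ near $\tau_j$ and whose support contains no other point of $Z$. For $\mu\in\cK$ the distribution $\theta_j\mu\in X^*$ is supported at one point, so
\begin{equation}
\langle\mu,\theta_j\Psi\rangle=M_{j,0}\Psi(\tau_j)+M_{j,1}\Psi'(\tau_j)+\tfrac12M_{j,2}\Psi''(\tau_j).
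\label{E4.3}
\end{equation}
Here $M_{j,2}\ge0$. If $\tau_j\in K_1$, then $M_{j,2}=0$, because $0\le\langle\mu,\theta_je\rangle\le\langle\mu,e\rangle=0$. With the jump heights $\bar a_j=\bar m(\{\tau_j\})$ we put
\[
q(\mu)=\sum_{\tau_j\in K_1}\frac{e''(\tau_j)}{\bar a_j}M_{j,1}^2+\sum_{\tau_j\in K_2}\frac{e^{(4)}(\tau_j)}{12\,\bar a_j}M_{j,2}^2=:\sum_j\kappa_jM_j(\mu)^2,
\]
where $M_j=M_{j,i}$ for $\tau_j\in K_i$.

By means of the flow of $W$ we identify all leaves which belong to one interval of $I$. Let $\mathcal H$ be the space of all $\zeta=(\zeta_\tau)\in L^2(\bar m;H^1(\Sigma_\tau))$ with $\int_{\Sigma_\tau}w\zeta_\tau\,dS=0$ for $\bar m$-almost every $\tau$. We can now define
\begin{align}
&\cC=\big\{v=\cT(c,\mu)+w\zeta|\nabla\bar u|:\ c\in\R,\ \mu\in\cK,\ q(\mu)<\infty,\ \zeta\in\mathcal H\big\},\label{E4.4}\\
&Q(v)=q(\mu)+\int B_\tau(\zeta_\tau)\,d\bar m(\tau).\label{E4.5}
\end{align}
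The functions $\psi$ of Lemma \ref{L4.1} annihilate $w\zeta|\nabla\bar u|$. Hence $v$ determines $(c,\mu,\zeta)$, and $Q$ is well defined.

\begin{remark}\rm
The variable $\zeta$ deforms the level surfaces without changing the enclosed volumes to first order. The coefficient $M_{j,1}$ displaces a jump along the foliation, and $M_{j,2}$ splits it. Where $\bar m$ has a smooth positive density, $e''$ vanishes and the integral in \eqref{E4.5} reduces to the term $R$ of \cite{CK}, recalled in Section \ref{S6}. On $K'$ we have $e''=0$, so there $w$ is the positive Jacobi field: $\mathcal Lw=0$.
\end{remark}

\subsection{The problem in one variable}
We say that a sequence $\mu_k\wto0$ in $X^*$ \emph{concentrates on} a compact set $Z_0\subset I$ if $\langle\mu_k,\theta\Psi_k\rangle\to0$ whenever $\Psi_k\wto0$ in $X$ and $\theta\ge0$ is smooth and vanishes near $Z_0$.

\begin{lemma}\label{L4.3}
Let $t_k\searrow0$ and let $m_k\ge0$ be measures on $I$ such that $\mu_k=(m_k-\bar m)/t_k\wto\mu$ in $X^*$ and $\int e\,dm_k=O(t_k^2)$. Then $\mu\in\cK$,
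\[
q(\mu)\le\liminf_{k\to\infty}\frac2{t_k^2}\int e\,dm_k,
\]
and $\mu_k-\mu$ concentrates on $K'$.
\end{lemma}

\begin{proof}
If $\Psi|_K=0$, then $\langle\mu_k,\Psi\rangle=t_k^{-1}\int\Psi\,dm_k$. This shows $\mu\in\cK$. Fix $\epsilon>0$ and finitely many points $\tau_j\in K_1\cup K_2$, and choose the $\theta_j$ with small disjoint supports. For $\tau_j\in K_i$, Taylor's formula and the Schwarz inequality give
\[
\int\theta_je\,dm_k\ge(1-\epsilon)\frac{e^{(2i)}(\tau_j)}{(2i)!}\,\frac{t_k^2\langle\mu_k,\theta_j(\tau-\tau_j)^i\rangle^2}{\int\theta_j\,dm_k}.
\]
The denominator tends to $\bar a_j$ and the bracket to $M_j(\mu)$. Summing over $j$, we obtain the estimate for $q(\mu)$.

For the last assertion, a partition of unity allows us to assume that $\operatorname{supp}\theta$ lies in one interval of $I$ and contains at most one point $\tau_0$ of $K$. If it contains none, let $\tau_0$ be any point of that interval. Let $\Psi_k\wto0$ in $X$, so that $\Psi_k\to0$ in $C^2$. Write $\Psi_k=l_k+r_k$, where $l_k$ is the first order Taylor polynomial at $\tau_0$. Then $\theta l_k\to0$ in $X$. Since $\theta r_k$ vanishes on $K$ and $m_k\ge0$,
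\[
|\langle\mu_k,\theta r_k\rangle|\le\|\Psi_k''\|_{L^\infty}\langle\mu_k,\theta(\tau-\tau_0)^2\rangle\to0.
\]
Finally, $\langle\mu,\theta\Psi_k\rangle\to0$ by weak convergence.
\end{proof}

Let $\cK_0\subset\cK$ be the convex cone of the functionals
\begin{equation}
\langle\mu,\Psi\rangle=\int\Psi\,d\mu^0+\sum_j\big(r_j\Psi'(\tau_j)+\tfrac12s_j\Psi''(\tau_j)\big).
\label{E4.6}
\end{equation}
Here $\mu^0$ is a finite signed measure on $Z$ with $\mu^0\ge-C\bar m$ for some $C$. The sum runs over finitely many isolated points $\tau_j$ of $K$, not necessarily in $K_1\cup K_2$. The coefficients satisfy $r_j\in\R$, $s_j\ge0$, and $s_j=0$ if $\tau_j\in K_1$.

\begin{lemma}\label{L4.4}
If $\mu\in\cK$ and $q(\mu)<\infty$, there are $\mu_k\in\cK_0$ with $\mu_k\to\mu$ in $X^*$ and $q(\mu_k)\to q(\mu)$.
\end{lemma}

\begin{proof}
We embed these elements into $X^*\times\ell^2$ by $\mu\mapsto(\mu,(\kappa_j^{1/2}M_j(\mu))_j)$ and use the separation theorem. Let $\Psi\in X$ and $\sum_j\lambda_j^2/\kappa_j<\infty$. Suppose that
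\begin{equation}
\langle\mu',\Psi\rangle+\sum_j\lambda_jM_j(\mu')\ge0
\label{E4.7}
\end{equation}
for all $\mu'\in\cK_0$. We must prove \eqref{E4.7} for $\mu'=\mu$. Inserting the individual terms of \eqref{E4.6}, we find $\Psi\ge0$ on $Z$, $\Psi=0$ on $K$, and
\begin{equation}
\begin{array}{ll}
\Psi'(\tau_j)+\lambda_j=0&\text{on }K_1,\\
\Psi'(\tau_j)=0,\ \ \frac12\Psi''(\tau_j)+\lambda_j\ge0&\text{on }K_2,\\
\Psi'(\tau_j)=0,\ \ \Psi''(\tau_j)\ge0&\text{at the other isolated points of }K.
\end{array}
\label{E4.8}
\end{equation}

By Rolle's theorem $\Psi=\Psi'=\Psi''=0$ on $K'$, and therefore $\Psi'''=0$ almost everywhere on $K'$. On the $3\epsilon$-neighbourhood $U_\epsilon$ of $K'$, Poincar\'e's inequality gives
\[
\|\Psi^{(i)}\|_{L^2(U_\epsilon)}\le C\epsilon^{3-i}\|\Psi'''\|_{L^2(U_\epsilon)}=o(\epsilon^{3-i}),\qquad0\le i\le3.
\]
Take a smooth $\chi_\epsilon$ with values in $[0,1]$ which vanishes near $K'$, equals $1$ outside $U_\epsilon$, and satisfies $|\chi_\epsilon^{(i)}|\le C\epsilon^{-i}$. Then $\chi_\epsilon\Psi\to\Psi$ in $X$.

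The support of $\chi_\epsilon$ contains finitely many points of $K$. For those in $K_1\cup K_2$ we take $\theta_j$ with disjoint supports. By \eqref{E4.3} and \eqref{E4.8},
\begin{equation}
\langle\mu,\theta_j\chi_\epsilon\Psi\rangle+\chi_\epsilon(\tau_j)\lambda_jM_j(\mu)\ge0.
\label{E4.9}
\end{equation}
The remainder $\tilde\Psi=(1-\sum_j\theta_j)\chi_\epsilon\Psi$ is nonnegative on $Z$. It vanishes identically near every point of $K$, except for finitely many isolated ones at which $\tilde\Psi=\tilde\Psi'=0\le\tilde\Psi''$.

Choose a smooth $\Phi\ge0$ with zero set $K$ and with $\Phi''>0$ at these exceptional points. For every $\eta>0$ the function $\tilde\Psi+\eta\Phi$ is nonnegative on a neighbourhood of $Z$. Hence $\tilde\Psi+\eta\Phi+Ce\ge0$ on $I$ for large $C$. The definition of $\cK$ gives $\langle\mu,\tilde\Psi+\eta\Phi\rangle\ge0$, and so $\langle\mu,\tilde\Psi\rangle\ge0$. Adding the inequalities \eqref{E4.9}, we get
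\[
\langle\mu,\chi_\epsilon\Psi\rangle+\sum_j\chi_\epsilon(\tau_j)\lambda_jM_j(\mu)\ge0.
\]
Since $\sum_j|\lambda_jM_j(\mu)|<\infty$ and $\chi_\epsilon(\tau_j)\to1$, we can let $\epsilon\to0$.
\end{proof}

\subsection{Lower and upper estimates}
The next two propositions identify $Q$, extended by $+\infty$ outside $\cC$, as the second epi-derivative of $G$ at $\bar u$ for the subgradient $p$, in the space $V$.

\begin{proposition}\label{P4.5}
Let $t_k\searrow0$ and $u_k\in\U$ satisfy $v_k=(u_k-\bar u)/t_k\wto v$ in $V$ and $2D(u_k)/t_k^2\to d<\infty$. Then $v\in\cC$ and $Q(v)\le d$. Moreover, along a subsequence, $v_k-v-\cT(0,\mu_k')\to0$ in $V$, where $\mu_k'\wto0$ concentrates on $K'$.
\end{proposition}

\begin{proof}
Choose $\eta_k\to0$ so slowly that $C_{\eta_k}t_k\to0$. Lemma \ref{L3.5} with $\epsilon=t_k^2$ provides
\[
\hat u_k=c_k+\sum_la_l\chi_{A_{\tau_l}[h_l]},\qquad\|u_k-\hat u_k\|_{L^1}=o(t_k).
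\]
We omit the index $k$ in $a_l,\tau_l,h_l$. Put $m_k=\sum_la_l\delta_{\tau_l}$. Its mass is bounded, because
\[
\sum_la_lP(A_{\tau_l}[h_l])\le D(u_k)+\int_\omega p\hat u_k\,dx,
\]
$p\in H^2(\omega)$, and $\hat u_k\to\bar u$ in $V$. Lemma \ref{L3.4} gives
\begin{equation}
2D(u_k)\ge2\int e\,dm_k+(1-o(1))\sum_la_lB_{\tau_l}(h_l),\qquad\sum_la_l\|h_l\|_{H^1}^2\le Ct_k^2.
\label{E4.10}
\end{equation}
By H\"older's inequality, $\sum_la_l\|h_l\|_{L^2}^{3/2}=O(t_k^{3/2})$. Thus \eqref{E3.5} yields, in $V$,
\[
v_k=\cT\Big(\frac{c_k-\bar c}{t_k},\mu_k\Big)+\pi_k+o(1),\qquad\mu_k=\frac{m_k-\bar m}{t_k},\qquad\pi_k=\frac1{t_k}\sum_la_lwh_lS_{\tau_l}.
\]
The measures $\pi_k$ are bounded. By \eqref{E4.2} we may therefore assume that $(c_k-\bar c)/t_k\to c$ and $\mu_k\wto\mu$ in $X^*$. In particular the nonnegative measures $m_k$ converge weakly to $\bar m$, and Lemma \ref{L4.3} applies.

For continuous $\xi:I\to H^1$, the functionals $t_k^{-1}\sum_la_l(h_l,\xi_{\tau_l})_{H^1}$ are bounded by $C(\int\|\xi\|_{H^1}^2\,dm_k)^{1/2}$. By separability and the Riesz theorem, a subsequence converges for every such $\xi$ to $\int(\zeta_\tau,\xi_\tau)_{H^1}\,d\bar m$, with $\zeta\in L^2(\bar m;H^1)$. From \eqref{E3.4} and \eqref{E4.10} we get $\zeta\in\mathcal H$. Furthermore $\pi_k\to w\zeta|\nabla\bar u|$ weakly as measures, hence strongly in $V$.

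Let $B^+_\tau$ be the nonnegative form obtained by replacing $e''$ with its positive part. It equals $B_\tau$ on $Z$, and the replacement changes \eqref{E4.10} by $o(t_k^2)$. We sum the inequalities
\[
B_{\tau_l}^+(h_l/t_k)\ge2B_{\tau_l}^+(h_l/t_k,\xi_{\tau_l})-B_{\tau_l}^+(\xi_{\tau_l})
\]
with the weights $a_l$, let $k\to\infty$, and then let $\xi\to\zeta$ in $L^2(\bar m;H^1)$. This gives
\[
\liminf_{k\to\infty}t_k^{-2}\sum_la_lB_{\tau_l}(h_l)\ge\int B_\tau(\zeta_\tau)\,d\bar m.
\]
All assertions now follow from \eqref{E4.10} and Lemma \ref{L4.3}, with $\mu_k'=\mu_k-\mu$.
\end{proof}

Let $\cC_0$ consist of those $v\in\cC$ for which $\mu\in\cK_0$ and $\zeta$ is a continuous map from $I$ to $C^1$ with $\int_{\Sigma_\tau}w\zeta_\tau\,dS=0$ for every $\tau$.

\begin{proposition}\label{P4.6}
Every $v\in\cC$ is the limit in $V$ of elements $v_k\in\cC_0$ with $Q(v_k)\to Q(v)$. For $v\in\cC_0$ there are $u_t\in\U$ such that, as $t\searrow0$,
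\[
u_t\to\bar u\text{ in }L^2(\omega),\qquad\frac{u_t-\bar u}t\to v\text{ in }V,\qquad\limsup\frac{2D(u_t)}{t^2}\le Q(v).
\]
\end{proposition}

\begin{proof}
For the first assertion we approximate $\mu$ by Lemma \ref{L4.4}. We approximate $\zeta$ by continuous maps with values in $C^1$ and subtract their weighted means.

Now let $\mu$ be as in \eqref{E4.6}. For small $t$ the measure $\bar m+t\mu^0$ is nonnegative and has mass $\bar a_j+O(t)$ at $\tau_j$, where $\bar a_j=\bar m(\{\tau_j\})$. We move one half of this mass to each of the points
\[
\tau_j+tr_j/\bar a_j\pm\sqrt{ts_j/\bar a_j},
\]
and call the resulting measure $m_t$. The remainder of the second order Taylor expansion of $\Psi\in X$ is at most $C\|\Psi\|_X|\tau-\tau_j|^{5/2}$. Hence $(m_t-\bar m)/t\to\mu$ in $X^*$. Expanding $e$ to second order on $K_1$ and to fourth order at the other points, we find $2t^{-2}\int e\,dm_t\to q(\mu)$. Define
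\[
u_t=\bar c+tc+\int\chi_{A_\tau[t\zeta_\tau]}\,dm_t(\tau).
\]
These functions are uniformly bounded and converge to $\bar u$ in $L^1(\omega)$, hence in $L^2(\omega)$. By \eqref{E3.5}, $(u_t-\bar u)/t\to v$ in $V$. In \eqref{E3.6} the difference of volumes is $O(t^2)$, and $e'\to0$ uniformly on the support of $m_t$. Therefore
\[
D(u_t)\le\int D(A_\tau[t\zeta_\tau])\,dm_t=\int e\,dm_t+\frac{t^2}2\int B_\tau(\zeta_\tau)\,dm_t+o(t^2),
\]
which gives the last assertion.
\end{proof}

\section{Second order optimality conditions}
\label{S5}\setcounter{equation}{0}

Since $b$ may change sign, $F''(\bar u)$ need not be weakly lower semicontinuous on $V$. Proposition \ref{P4.5} shows where compactness can be lost. The effect of this loss is measured by the continuous function
\[
\ell(\tau)=\int_{\Sigma_\tau}bw^5\,dS\Big/\int_{\Sigma_\tau}w^5\,dS.
\]

\begin{lemma}\label{L5.1}
Let $\mu_k\wto0$ concentrate on $Z_0$, and put $v_k=\cT(0,\mu_k)$. If $Z_0=\emptyset$, then $v_k\to0$ in $V$. Otherwise
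\[
\Big(\min_{Z_0}\ell\Big)\|v_k\|_V^2-o(1)\le F''(\bar u)v_k^2\le\Big(\max_{Z_0}\ell\Big)\|v_k\|_V^2+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Psi_k\in X$ be the Riesz representative of $\mu_k$ and put $\Theta_k=\Psi_k'''$. Then $\Psi_k\to0$ in $H^2(I)$ and $\Theta_k\wto0$ in $L^2(I)$. For $\psi\in Y$, we obtain from \eqref{E2.4}, \eqref{E4.1} and the compactness of the lower order terms that
\begin{align*}
\int_\Omega z_{v_k}L\psi\,dx&=\int_I\Theta_k(\Pi\psi)'''\,d\tau+o(1)\|\psi\|_Y\\
&=-\int_T\Theta_k(\hat\tau)w^2L\psi\,dx+o(1)\|\psi\|_Y.
\end{align*}
Thus $z_{v_k}+\Theta_k(\hat\tau)w^2\chi_T\to0$ in $L^2(\Omega)$. As $\langle v_k,1\rangle\to0$ and $dx=w\,dS_\tau\,d\tau$, it follows that
\begin{align*}
\|v_k\|_V^2&=\int_I\Theta_k^2\int_{\Sigma_\tau}w^5\,dS\,d\tau+o(1),\\
F''(\bar u)v_k^2&=\int_I\Theta_k^2\int_{\Sigma_\tau}bw^5\,dS\,d\tau+o(1).
\end{align*}
If $\theta\ge0$ is smooth and vanishes near $Z_0$, then $\int_I\theta\Theta_k^2\,d\tau=\langle\mu_k,\theta\Psi_k\rangle+o(1)\to0$. The continuity of $\ell$ completes the proof.
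\end{proof}

\begin{theorem}\label{T5.2}
Let $\bar u$ be stationary, assume {\rm(A1)} and {\rm(A2)}, and put
\[
\bar\delta=\inf\{F''(\bar u)v^2+\alpha Q(v):v\in\cC,\ \|z_v\|_{L^2(\Omega)}=1\}.
\]
Then
\begin{equation}
\liminf_{u\to\bar u,\ u\ne\bar u}\ \frac{2(J(u)-J(\bar u))}{\|y_u-\bar y\|^2_{L^2(\Omega)}}=\bar\delta,
\label{E5.1}
\end{equation}
whether $u\to\bar u$ means $\|u-\bar u\|_{L^2(\omega)}\to0$ or only $\|y_u-\bar y\|_{C(\bar\Omega)}\to0$. Moreover:
\begin{enumerate}
\item If $\bar u$ is a local solution in the sense of $L^2(\omega)$, then
\begin{equation}
\ell\ge0\text{ on }K',\qquad F''(\bar u)v^2+\alpha Q(v)\ge0\quad\forall v\in\cC.
\label{E5.2}
\end{equation}
\item The growth condition \eqref{E1.2} holds if and only if
\begin{equation}
\ell>0\text{ on }K',\qquad F''(\bar u)v^2+\alpha Q(v)>0\quad\forall v\in\cC\setminus\{0\}.
\label{E5.3}
\end{equation}
\end{enumerate}
\end{theorem}

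\begin{proof}
Let $\delta_2$ and $\delta_\infty$ be the lower limits for the two notions of convergence, so that $\delta_\infty\le\delta_2$. Lemma \ref{L2.1} gives $\delta_\infty>-\infty$, and $\bar\delta<\infty$ since $\cC$ contains the constants. Inserting the controls $u_t$ of Proposition \ref{P4.6} into Lemma \ref{L2.1}, we get
\[
\delta_2\|v\|_V^2\le F''(\bar u)v^2+\alpha Q(v)
\]
for $v\in\cC_0$, and by density for $v\in\cC$. Hence $\delta_2\le\bar\delta$.

Next we show that
\begin{equation}
\bar\delta\le\ell(\tau_0)\quad\forall\tau_0\in K'.
\label{E5.4}
\end{equation}
Consider the measures $g\bar m$ with $g$ bounded and supported in $\{|\tau-\tau_0|\le1/k\}$. They form an infinite dimensional linear subspace of $\cK$ on which $q=0$. We choose $\mu_k$ in the $k$-th of these spaces so that the sequence is orthonormal in $X^*$. It tends weakly to zero and concentrates on $\{\tau_0\}$. By \eqref{E4.2} the norms $\|\cT(0,\mu_k)\|_V$ stay away from zero, and Lemma \ref{L5.1} gives \eqref{E5.4}.

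Finally, let $u_k$ be a sequence which realizes $\delta_\infty$. Put $t_k=\|u_k-\bar u\|_V$ and $v_k=(u_k-\bar u)/t_k$. By Lemma \ref{L2.1}, $t_k\to0$ and
\[
2\alpha D(u_k)/t_k^2+F''(\bar u)v_k^2\to\delta_\infty.
\]
Along a subsequence $v_k\wto v$ in $V$ and $2D(u_k)/t_k^2$ has a finite limit, so Proposition \ref{P4.5} applies. Weak convergence gives
\[
F''(\bar u)v_k^2=F''(\bar u)v^2+F''(\bar u)(v_k-v)^2+o(1),\qquad\|v_k-v\|_V^2\to1-\|v\|_V^2.
\]
With Lemma \ref{L5.1} we conclude that $v\in\cC$ and
\begin{equation}
\delta_\infty\ge F''(\bar u)v^2+\alpha Q(v)+(1-\|v\|_V^2)\min_{K'}\ell.
\label{E5.5}
\end{equation}
If $K'=\emptyset$, then $\|v\|_V=1$ and the last term is absent.

By \eqref{E5.4} the right hand side of \eqref{E5.5} is at least $\bar\delta$. This proves \eqref{E5.1}. Local optimality gives $\bar\delta\ge0$ and \eqref{E1.2} gives $\bar\delta>0$. In view of \eqref{E5.4}, these imply \eqref{E5.2} and \eqref{E5.3}, respectively. Conversely, under \eqref{E5.3} the right hand side of \eqref{E5.5} is positive, both for $v=0$ and for $v\ne0$. Hence \eqref{E1.2} holds.
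\end{proof}

The functional $Q$ also governs the sensitivity of convex problems.

\begin{corollary}
Let $n=2$, let $f$ be affine in $y$, and assume {\rm(A1)} and {\rm(A2)} at the solution $\bar u$. For $g\in L^2(\Omega)$ let $y^t$ be the optimal state for the target $y_d+tg$. Then $(y^t-\bar y)/t\to z_v$ in $L^2(\Omega)$ as $t\searrow0$, where $v$ is the unique minimizer on $\cC$ of
\[
j(v)=\tfrac12F''(\bar u)v^2+\tfrac\alpha2Q(v)-\int_\Omega gz_v\,dx.
\]
\end{corollary}

\begin{proof}
The optimal controls $u^t$ exist by \cite[Theorem 4.1]{CK}. Let $j_t$ be obtained from $j$ by replacing $Q(v)$ with $2t^{-2}D(\bar u+tv)$. Then $v^t=(u^t-\bar u)/t$ minimizes $j_t$. Since $j_t(v^t)\le j_t(0)=0$ and $F''(\bar u)v^2\ge\|v\|_V^2$, both $\|v^t\|_V$ and $t^{-2}D(u^t)$ are bounded. By Propositions \ref{P4.5} and \ref{P4.6}, every weak limit point $v$ minimizes the strictly convex functional $j$, and $j_t(v^t)\to j(v)$. Each term satisfies the lower limit inequality separately. Hence $F''(\bar u)(v^t)^2\to F''(\bar u)v^2$, and the convergence is strong.
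\end{proof}

\section{Conditions on cones of BV-functions}
\label{S6}\setcounter{equation}{0}

We now drop (A1) and (A2). Write $\nabla\bar u=\bar h|\nabla\bar u|$, and let $\nabla v=h_v|\nabla\bar u|+(\nabla v)_s$ be the Lebesgue decomposition. Denoting by $D'(\bar u;v)$ the directional derivative of $D$, the objects used in \cite{CK} are
\begin{align*}
&R(v)=\int_\omega\big(|h_v|^2-(\bar h\cdot h_v)^2\big)\,d|\nabla\bar u|,\\
&C_{\bar u}=\{v\in\U:D'(\bar u;v)=0,\ |h_v|\in L^2(|\nabla\bar u|)\},\\
&C_{\bar u}^\varrho=\{v\in\U:\alpha D'(\bar u;v)\le\varrho\|z_v\|_{L^2(\Omega)}\},\qquad\varrho>0.
\end{align*}
The following theorem answers the question which closes \cite[Section 5]{CK}.

\begin{theorem}\label{T6.1}
Let $\bar u$ be stationary. Let $\|v\|_*$ denote $\|z_v\|_{L^2(\Omega)}$ or, if $\gamma>0$, either this norm or $\|v\|_{L^2(\omega)}$. Suppose that for some $\delta,\varrho>0$
\begin{equation}
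F''(\bar u)v^2+\alpha R(v)\ge\delta\|v\|_*^2\quad\forall v\in C_{\bar u}^\varrho.
\label{E6.1}
\end{equation}
Then $F''(\bar u)v^2\ge\delta\|v\|_*^2$ for all $v\in C_{\bar u}^{\varrho/2}$. Moreover, there is $\kappa>0$ such that $J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_*^2$ in an $L^2(\omega)$-neighbourhood of $\bar u$. In particular \eqref{E1.2} holds.
\end{theorem}

\begin{proof}
Let $0\ne v\in C_{\bar u}^{\varrho/2}$. Fix $t>0$ so small that $u=\bar u+tv$ satisfies $\alpha D(u)/t<\varrho\|z_v\|_{L^2}$. Approximate $u$ by smooth functions, in $L^2(\omega)$ and with convergence of $G$, and apply \eqref{E2.3} to these. All but countably many level surfaces of a smooth function are $|\nabla\bar u|$-null. So we can choose $\vartheta$ to obtain $u_k\to u$ in $L^2(\omega)$ with $\limsup D(u_k)\le D(u)$ and with $\nabla u_k$ singular with respect to $|\nabla\bar u|$.

For $v_k=(u_k-\bar u)/t$ we then have
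\[
h_{v_k}=-\bar h/t,\qquad R(v_k)=0,\qquad D'(\bar u;v_k)=D(u_k)/t.
\]
Thus $v_k\in C_{\bar u}^\varrho$ for large $k$. Since $v_k\to v$ in $L^2(\omega)$, the first assertion follows from \eqref{E6.1}.

For $u-\bar u\in C_{\bar u}^{\varrho/2}$, the growth now follows from Lemma \ref{L2.1}. For the other $u$, convexity gives $\alpha D(u)>\frac\varrho2\|z_{u-\bar u}\|_{L^2}$. We combine this with Lemma \ref{L2.1} and $F''(\bar u)v^2\ge\gamma\|v\|_{L^2}^2-C\|z_v\|_{L^2}^2$.
\end{proof}

\begin{example}\rm
We show that \eqref{E6.1} is not necessary for \eqref{E1.2}, and that coercivity on $C_{\bar u}$ is not sufficient for local optimality in $L^2(\omega)$.

Let $\beta=\gamma=0$, and let $A\subset\omega\subset\Omega$ be the balls about the origin with radii $1$, $2$, $3$. Put $\Sigma=\partial A$ and $\bar u=a\chi_A$ with $a>0$. Take $\rho\in C_c^\infty(0,2)$ with values in $[0,1]$, equal to $1$ only at $1$, and with $\rho''(1)<0$. Put $\Phi=\rho(|x|)x/|x|$ and $\bar\varphi=-\alpha\dv\Phi$, which does not vanish on $\Sigma$. Let $b$ be smooth with $|b|\le1$, $b=-1$ near $\Sigma$, and $b=1$ outside a thin shell on which $\bar\varphi\ne0$. Let $\bar y\in H_0^1(\Omega)$ solve $-\Delta\bar y=\bar u\chi_\omega$, and set
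\[
f(x,y)=y-\bar y+\frac{1-b}{\bar\varphi}\,\epsilon^2\Big(1-\cos\frac{y-\bar y}\epsilon\Big),\qquad y_d=\bar y+\Delta\bar\varphi-\bar\varphi.
\]
The quotient is taken to be zero outside the shell, and $\epsilon$ is so small that $\partial_yf\ge0$.

Then $\bar\varphi$ is the adjoint state, $D(u)=G(u)+\int\Phi\cdot d\nabla u$, the control $\bar u$ is stationary, and (A1) and (A2) hold. The operator $L=-\Delta+1$ and the form $F''(\bar u)$ do not depend on $a$. Since $|\Phi|<1$ off $\Sigma$, we have $\cZ_0=\{A\}$ and $C_{\bar u}=\operatorname{span}\{1,\chi_A\}$. We fix the shell so thin that $F''(\bar u)$ is positive definite on this plane.

The leaves are concentric spheres, and $e''(\tau_0)>0$ at the parameter $\tau_0$ of $A$. Hence $\cC$ consists of the elements $v=v_0+\xi S_{\tau_0}$ with $v_0\in C_{\bar u}$ and $\xi\in H^1(\Sigma)$. On it $Q(v)=a^{-1}B_{\tau_0}(\xi/w)$, where $B_{\tau_0}$ is coercive on $H^1(\Sigma)$ and independent of $a$.

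Take smooth $\xi_k$ such that the layers $v_k=\xi_kS_{\tau_0}$ are orthonormal in $V$. Insert $\theta\psi$ into \eqref{E2.4}, with a smooth $\theta$ vanishing near $\Sigma$. Since the commutator of $L$ and $\theta$ is compact on $Y$, we get $\theta z_{v_k}\to0$ in $L^2(\Omega)$. Thus $F''(\bar u)v_k^2\to-1$, and we fix $v_*=v_k$ with $F''(\bar u)v_*^2<0$.

For large $a$ we have $F''(\bar u)v_*^2+\alpha Q(v_*)<0$. So $\bar u$ is not a local solution in $L^2(\omega)$, although $F''(\bar u)$ is coercive on $C_{\bar u}$. For small $a$, Young's inequality gives \eqref{E5.3}, and hence \eqref{E1.2}. Nevertheless \eqref{E6.1} fails for all $\delta,\varrho>0$. Indeed, the quotients $(u_t-\bar u)/t$ which Proposition \ref{P4.6} associates with $v_*$ lie in $C_{\bar u}^{\varrho/2}$ for small $t$, and $F''(\bar u)$ is negative on them. By Theorem \ref{T6.1} this excludes \eqref{E6.1}.

The same construction produces the other situations covered by Theorem \ref{T5.2}. If $1-\rho$ has a zero of order four, then $K_2\ne\emptyset$. If $\rho=1$ on an interval, then $\bar u$ may be any bounded radially nonincreasing function which varies only on the corresponding shell, so that $K'$ can be nonempty.
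\end{example}

\section{Conclusions}
Under (A1) and (A2), the necessary conditions \eqref{E5.2} and the conditions \eqref{E5.3}, which are equivalent to quadratic growth, differ only in the strictness of the inequalities. The curvature of the total variation has to be measured on directions outside $BV(\omega)$, which move and split the level surfaces. On the extended cones of BV-functions the term $R$ has no effect. Theorem \ref{T5.2} does not cover $\gamma>0$, targets for which (A2) fails, or control domains which violate (A1). In those cases we have proved only Theorem \ref{T6.1}.

\end{document}
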